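# Limits of Abstract Interpretation with Infinitesimals

Claude

*Autonomous unpublished manuscript*

## A Safe Oscillator That No Tame Invariant Verifies

**Abstract.** Kido, Chaudhuri and Hasuo analyze hybrid systems by running abstract interpretation on programs with an infinitesimal time step $\mathtt{dt}$. They propose richer abstract domains as a way to gain precision on nonlinear dynamics. We determine how far this can go for one two-variable program, the sequential Euler model of $\ddot x=-x^3$ started from a fixed energy sublevel set. The program keeps $|x|\le 1$ forever, up to an infinitesimal. Yet no semialgebraic inductive invariant bounds $x$ at all. Tame invariants, given by a finite formula of any o-minimal structure with hyperreal parameters, give bounds of order $1/\mathtt{dt}$ and no better. If the loop stops at time $\mathtt{dt}^{-k}$, the least degree of a safety invariant built from finitely many polynomial inequalities is $\Theta(\sqrt k)$. The upper bound improves on the degree $O(k)$ supplied by backward error analysis.

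## 1 Introduction

A verifier for *hybrid systems* has to reason about continuous evolution as well as discrete control. *Nonstandard static analysis* [16] reduces the former to the latter. Its language $\mathrm{While}^{\mathtt{dt}}$ has a constant $\mathtt{dt}$ for a positive infinitesimal, so a differential equation can be written as a loop.

Kido, Chaudhuri and Hasuo [12] carried abstract interpretation over to this language and proved it sound. Their polyhedral analyzer verifies a water-level monitor and a thermostat. They report that it is too imprecise on nonlinear examples, and they suggest ellipsoids, new domains designed for nonlinear dynamics, and trace partitioning. We ask how much such changes can achieve.

**Example 1.1.** The oscillator $\dot x=y,\ \dot y=-x^3$ conserves the energy $H=x^4+2y^2$. Let $c_\infty$ be its direct transcription:

```
while true do { x := x + y*dt;  y := y - x*x*x*dt }
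```

The task is to show that $H\le2$ always holds if $H\le1$ holds initially. For the differential equation, the invariant $H\le 1$ does it. The assertion is true of $c_\infty$ too, but we shall see that none of the suggested remedies can prove it.

**Our Contribution.** We prove two tight bounds for this model. Both concern the existence of invariants, so they hold regardless of the widening operator or the iteration strategy.

- *Precision* (Thm. 4.5). Call a set *tame* if it is defined by a finite formula of an o-minimal expansion of the real field, with hyperreal parameters. Every tame inductive set of $c_\infty$, other than $\emptyset$ and $\{0\}$, contains a point with $|x|\ge\delta/\mathtt{dt}$ for some real $\delta>0$. This order is attained. Semialgebraic inductive sets containing the initial region do not bound $x$, even with hyperfinitely many constraints.
- *Degree* (Thm. 4.8). Stop the loop at time $\mathtt{dt}^{-k}$, for an integer $k\ge1$. Let $d(k)$ be the least degree of a safety invariant that is a finite Boolean combination of polynomial inequalities in $x$, $y$ and time. Then
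$$\sqrt{k/12}\;<\;d(k)\;\le\;16\big\lceil\sqrt{24(k+3)}\,\big\rceil .$$

**Related Work.** O-minimal invariants were introduced for linear loops by Almagor et al. [2]. In control theory, some stable polynomial vector fields have no analytic Lyapunov function [1]. The closest result we know of is [17, Thm. 11.1]. It gives asymptotically stable polynomial vector fields on $\mathbb R^5$ with no family of arbitrarily small positively invariant neighborhoods definable in an *exponentially bounded* o-minimal structure. Our Prop. 4.4 holds in the plane, for every o-minimal structure, and for sets that need not be neighborhoods. It concerns a map, however, and its fixed point is stable without being attracting.

Bournez [5] shows that polynomial safety certificates for Euler steps need superpolynomial bit length unless NP = PSPACE. Our degree bounds are unconditional and match up to a constant. The logic of [18] derives energy conservation for a $\mathrm{While}^{\mathtt{dt}}$ oscillator from a per-step error $O(\mathtt{dt}^2)$. We treat horizons over which such errors can no longer simply be summed.

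The body of $c_\infty$ is the symplectic Euler method. Its modified energy [4, 11] and its invariant curves [14, 15] are classical, as is the obstruction of Ge and Marsden to exact energy conservation [10]. The modified energy gives $d(k)\le k+4$. We know of no earlier sublinear upper bound, nor of a lower bound growing with $k$.

Several ingredients are borrowed. Lem. 4.1(1) and (2) are known for Hénon maps [9, 3]. The use of resonant circles goes back to Poincaré and Birkhoff. Lem. 4.10 is a zero estimate of the kind used in Mahler's method [13], and the link between zero estimates and interpolation is also familiar in transcendence theory [8].

**Organization.** In §2 we go through the example informally, and §3 recalls the background. The results are stated in §4, and §5 discusses their scope. Proofs are collected in Appendix A.

## 2 Leading Example: Verification of an Anharmonic Oscillator

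Write $B_r=\{H\le r\}$. With step $h$, the loop body computes
$$\Phi_h(x,y)=\big(x+hy,\ y-h(x+hy)^3\big).$$
Each assignment is a shear, so $\Phi_h$ preserves area.

It matters that the assignments are sequential, because the simultaneous version is unsafe. That version moves along a tangent to a level curve of the strictly convex function $H$. It therefore increases $H$ everywhere except at the origin. At an accumulation point of a bounded nonzero orbit the increase would have to vanish, so all its nonzero orbits are unbounded.

### 2.1 Analysis with a Real Step

Fix a small real $h>0$. Moser's twist theorem gives an analytic closed curve between $B_1$ and the boundary of $B_2$ that $\Phi_h$ maps onto itself. The disc it bounds is an inductive invariant that proves safety. This disc is definable in the o-minimal structure $\mathbb R_{\rm an}$. So *every sufficiently fine discretization has a tame safety proof*.

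### 2.2 Analysis with an Infinitesimal Step

A tame invariant for $h=\mathtt{dt}$ would give invariants for all small real $h$, described by one formula. Their boundaries would vary continuously with $h$, and their rotation numbers would pass through rational values. Area preservation would then force a whole curve of periodic points, which this map does not have.

For bounded horizons one can let the invariant grow with the time $t$. On bounded sets, one step changes $H$ by $O(h^2)$. It changes $H+2hx^3y$ by only $O(h^3)$. Continuing in this way gains one power of $1/h$ in the horizon for each extra degree. The true trade-off is quadratic: degree $d$ reaches the horizon $h^{-\Theta(d^2)}$ as $d$ grows.

## 3 Preliminaries

### 3.1 Nonstandard Abstract Interpretation

We use the hyperreals ${}^*\mathbb R$ and the transfer principle as in [12]. The constant $\mathtt{dt}$ may be any positive infinitesimal. We omit the star on $H$, $B_r$, $\Phi_h$ and area. "Finitely many" always refers to a standard number.

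A set $S\subseteq{}^*\mathbb R^2$ is *inductive* if $\Phi_{\mathtt{dt}}(S)\subseteq S$. In the collecting semantics of [12], the states reachable at the loop head of $c_\infty$ form the least internal inductive set containing the initial region $B_1$. This accounts for all hypernatural numbers of iterations.

The analysis of [12] returns a prefixed point $\bar x$ of an abstract transformer $\bar F$. It has a monotone concretization $\gamma$ with $\Phi_{\mathtt{dt}}(\gamma\bar x)\subseteq\gamma(\bar F\bar x)$. Hence its output $\gamma\bar x$ is always an inductive set containing the initial region.

### 3.2 O-Minimal Structures

An expansion of the real field is *o-minimal* if its definable subsets of $\mathbb R$ are finite unions of points and intervals. Examples are the real field itself, its expansion $\mathbb R_{\rm an}$ by analytic functions restricted to compact boxes, and the further expansion by $\exp$ [7].

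**Definition 3.1 (tame set).** A set $S\subseteq{}^*\mathbb R^n$ is *tame* if $S=\{p\mid(a,p)\in{}^*\!A\}$, where $a\in{}^*\mathbb R^m$ and $A\subseteq\mathbb R^m\times\mathbb R^n$ is definable in some o-minimal expansion of the real field.

Tame sets include hyperreal ellipsoids, polyhedra with finitely many hyperreal constraints, and sets given by finitely many polynomial and exponential inequalities. Within one structure they are closed under Boolean operations and projection.

We use the following facts [6, Chs. 3, 4, 6, 8, 9].

- *Choice.* One can definably select a point from each member of a definable family of nonempty sets.
- *Monotonicity.* A definable function on $(0,1)$ is constant or strictly monotone on some $(0,r_0)$.
- *Uniform finiteness.* The finite members of a definable family have bounded size.
- *Curves.* A compact definable planar set with empty interior is a finite graph. Its definable subsets have finite relative boundary.
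- *Triviality.* A definable family $(S_r)_{0<r<1}$ is, over some $(0,r_0)$, definably and fiberwise homeomorphic to a product.

### 3.3 The Twist Theorem

**Theorem 3.2 (Moser [15, §§32–33]).** Fix an annulus $(\mathbb R/2\pi\mathbb Z)\times[\alpha,\beta]$ and a complex neighborhood of it. There is $\varepsilon>0$ such that the following holds for all sufficiently small $h>0$. Let
$$(\theta,\omega)\mapsto(\theta+h\omega+F,\ \omega+G)$$
be real analytic, with $F,G$ holomorphic and $|F|+|G|<\varepsilon h$ on that neighborhood. Suppose that every simple closed curve going around the annulus meets its image. Then the map has an invariant analytic simple closed curve that lies inside the annulus and goes around it.

## 4 Limits of Abstract Interpretation with Infinitesimals

### 4.1 The Loop Body as a Fixed Polynomial Map

Put $(X,Y)=\sigma_h(x,y)=(hx,h^2y)$ and $f=\Phi_1$. Then
$$\sigma_h\circ\Phi_h=f\circ\sigma_h,\qquad H\circ\sigma_h=h^4H. \tag{1}$$
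Thus shrinking the step amounts to studying the single map $f$ closer to its fixed point $0$.

**Lemma 4.1.** Let $n\ge1$.

1. The map $f^n$ has finitely many fixed points.
2. If $A\in\mathbb C[X,Y]$ is irreducible, then $A\circ f^n$ is not a constant multiple of $A$.
3. If $K\subseteq\mathbb R^2$ is compact, is the closure of its interior, and satisfies $f^n(K)\subseteq K$, then $f^n(K)=K$.

**Lemma 4.2.** Let $0<a<b$ be real. For all sufficiently small real $h>0$ there is a closed topological disc $D$ with analytic boundary such that $B_a\subseteq D\subseteq B_b$ and $\Phi_h(D)=D$.

By (1), the origin has arbitrarily small neighborhoods $K$ with $f(K)=K$. By transfer, Lem. 4.2 also provides internal invariant discs for $h=\mathtt{dt}$. Taking $a=1$ gives the following.

**Corollary 4.3 (safety).** For every real $\eta>0$, all states that $c_\infty$ reaches from $B_1$ lie in $B_{1+\eta}$. ∎

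### 4.2 Tame Abstract Domains

The main step is a statement about standard sets.

**Proposition 4.4.** Let a family of subsets of $\mathbb R^2$ be definable in an o-minimal expansion of the real field. Then there is $r>0$ such that every member $S$ with $f(S)\subseteq S\subseteq B_r$ is contained in $\{0\}$.

**Theorem 4.5 (optimal precision).**

1. Every tame inductive set $S\not\subseteq\{0\}$ contains a point with $|x|\ge\delta/\mathtt{dt}$ for some real $\delta>0$.
2. For every real $\delta>0$ there is a tame inductive set containing $B_1$ on which $|x|\le\delta/\mathtt{dt}$.
3. Let $S\supseteq B_1$ be inductive and belong to the $*$-transform of the class of semialgebraic sets. Then no hyperreal bounds $|x|$ on $S$.

Item 3 covers the whole hyperdomain ${}^*\mathbb{CP}_2$ of [12], including polygons with hyperfinitely many edges. Together with §3.1 we obtain:

**Corollary 4.6.** Suppose that a nonstandard abstract interpretation of $c_\infty$ from $B_1$ outputs a tame or $*$-semialgebraic set. Then the output does not imply $|x|\le R$ for any real $R$. ∎

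Auxiliary variables that merely observe $x$ and $y$ do not help, since they can be projected away. Neither does partitioning into finitely many cases within one structure, since the union of the cases is inductive.

### 4.3 Degree versus Horizon

For a standard integer $k\ge1$, let $c_k$ be the program

```
t := 0;
while t * dt^k < 1 do { x := x + y*dt;  y := y - x*x*x*dt;  t := t + dt }
```

**Definition 4.7 (certificate).** A *certificate* for $c_k$ is a set $I\subseteq{}^*\mathbb R^2\times{}^*\mathbb R$ such that

- $B_1\times\{0\}\subseteq I\subseteq B_2\times{}^*\mathbb R$, and
- if $(p,t)\in I$ and $t<\mathtt{dt}^{-k}$, then $(\Phi_{\mathtt{dt}}(p),\,t+\mathtt{dt})\in I$.

It has *degree at most $d$* if it is a Boolean combination of finitely many polynomial inequalities in $x,y,t$ of degree at most $d$ with hyperreal coefficients. Let $d(k)$ be the least degree of a certificate.

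**Theorem 4.8 (square-root law).** For every $k\ge1$,
$$\sqrt{(k+2)/12}\;\le\; d(k)\;\le\;16\big\lceil\sqrt{24(k+3)}\,\big\rceil .$$
The lower bound remains true if $B_2$ is replaced by $B_R$ for any real $R\ge2$, and if only the degree in $x,y$ is counted. The upper bound is achieved by a conjunction of four inequalities with coefficients in $\mathbb Q(\mathtt{dt})$.

Since $\mathtt{dt}^k$ can be computed by repeated squaring before the loop, the degree needed can be exponential in the length of the program.

The proof rests on three lemmas. Give $X$ weight $1$ and $Y$ weight $2$, and write $\mathfrak m$ for the ideal $(X,Y)$. The first lemma is the classical modified energy [11, Ch. IX].

**Lemma 4.9.** There is a formal series $E=\sum_{j\ge0}H_j\in\mathbb Q[[X,Y]]$ with $E\circ f=E$, where $H_0=H$ and $H_j$ is weighted homogeneous of weight $4+j$. For $E_N=\sum_{j<N}H_j$, every monomial of $E_N\circ f-E_N$ has weight at least $N+5$. Moreover $E-E_{2M}\in\mathfrak m^M$.

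The second lemma limits the contact between an algebraic curve and the formal curve $E=0$. It drives the lower bound.

**Lemma 4.10 (zero estimate).** If $P\in\mathbb C[X,Y]$ is nonzero of degree at most $d$, then $\dim\mathbb C[[X,Y]]/(P,E)\le6d^2$.

The same estimate also leads to the upper bound. It lets us replace a long truncation of $E$ by a polynomial of much lower degree that agrees with it near one level curve.

**Lemma 4.11 (interpolation).** For $M\ge1$, every element of $\mathbb Q[[X,Y]]/(E^2,\mathfrak m^M)$ is represented by a polynomial of degree at most $16\lceil\sqrt{12M}\,\rceil$.

## 5 Conclusions and Future Work

Passing from a differential equation to a $\mathrm{While}^{\mathtt{dt}}$ loop can preserve a safety property and still destroy every tame inductive proof of it. For the oscillator studied here, we determined the best order of precision of tame domains. We also determined, up to a constant factor, the degree needed for each horizon $\mathtt{dt}^{-k}$.

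The results concern this particular model and infinite horizons. If only limited times matter, then $H$ together with a clock suffices. We make no claim about other encodings of the same equation, such as ones with artificial damping. The degree lower bound concerns quantifier-free formulas without auxiliary state. Our constants are not optimized, so the new certificates beat the classical degree $k+4$ only for large $k$.

Two questions remain. Does $d(k)/\sqrt k$ converge? Does Thm. 4.5 extend to nonhomogeneous polynomial forces, for which the scaling (1) is unavailable?

## A Appendix: Omitted Proofs

### A.1 Proof of Lem. 4.1

The map $f$ is a polynomial automorphism. For $j\in\mathbb Z$ let $X_j$ be the first coordinate of $f^j$. Then $Y=X_1-X_0$ and
$$X_{j+1}-2X_j+X_{j-1}=-X_j^3. \tag{2}$$

(1) The fixed points of $f^n$ correspond to the solutions of (2) with indices modulo $n$. These equations rewrite each cube as a linear form. Their quotient algebra is therefore spanned by the monomials with all exponents at most $2$, so there are finitely many solutions.

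(2) Otherwise $f^n$ induces an automorphism of the function field of the curve $A=0$. The degrees of the functions $X_j$ on this curve are then periodic in $j$, so their pole orders are bounded. One of $X_0,X_1$ is nonconstant and has a pole at some place. Choose $j$ so that the pole order $a>0$ of $X_j$ at this place is maximal. The left side of (2) has pole order at most $a$, while the right side has pole order $3a$. This is a contradiction.

(3) The set $K\setminus f^n(K)$ is relatively open in $K$ and has area zero. Since $K$ is the closure of its interior, this set is empty. ∎

### A.2 Proof of Lem. 4.2

The nonzero orbits of $\dot x=y,\ \dot y=-x^3$ are the level curves of $H$. By scaling, their angular frequency $\omega$ is a constant multiple of $H^{1/4}$. Let $\theta$ be $\omega$ times the time elapsed since crossing the positive $x$-axis. Then $(\theta,\omega)$ are analytic coordinates on the punctured plane, and the time-$h$ flow is $(\theta,\omega)\mapsto(\theta+h\omega,\omega)$.

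The map $\Phi_h$ is jointly analytic in $h$ and the point, and it agrees with this flow to first order in $h$. It thus has the form required in Thm. 3.2, with $F,G=O(h^2)$ on a fixed complex neighborhood of the annulus $a\le H\le b$.

Suppose that a simple closed curve around the origin were disjoint from its image. Both curves enclose the fixed point $0$, so their discs would be strictly nested. This contradicts area preservation. Hence Thm. 3.2 applies, and we take $D$ to be the disc bounded by the invariant curve. ∎

### A.3 Proof of Prop. 4.4

Suppose the claim fails. By choice there is a definable family $(S_r)_{0<r<1}$ with $f(S_r)\subseteq S_r\subseteq B_r$ and $S_r\not\subseteq\{0\}$. Taking closures, we may assume that each $S_r$ is compact. We restrict $r$ to an interval $(0,r_0)$, which we shrink finitely many times.

Lem. 4.1(1) has the following consequence.

> (∗) Given $n$ and $L$, if $r_0$ is small enough, then $B_{r_0}\setminus\{0\}$ contains no nonempty set $Z$ with $|Z|\le L$ and $f^n(Z)\subseteq Z$.

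*Step 1: reduction to graphs.* If $S_r$ has interior points, let $K$ be the closure of its interior. Then $f(K)=K$ by Lem. 4.1(3), and we replace $S_r$ by $\partial K$. This keeps all the assumptions. Now each $S_r$ is a finite graph. By triviality, the homeomorphism types of $S_r$ and of $S_r\setminus\{0\}$ do not depend on $r$.

*Step 2: invariant circles.* A continuous injection sends points of valence at least $3$ to such points. Their number is independent of $r$, so by (∗) there are none in $S_r\setminus\{0\}$. Hence each component of $S_r\setminus\{0\}$ is a point, an interval or a circle. Let $L\ge1$ be the number of components and put $g=f^{2\cdot L!}$. By (∗), we may assume that $g$ has no fixed point in $B_{r_0}\setminus\{0\}$.

The map $f$ sends components into components, so $f^{L!}$ sends some component $C$ into itself. This $C$ is not a point. If it were an interval, $g$ would be increasing on it. Each $g$-orbit in $C$ would be monotone and would converge in $S_r$ to a fixed point of $g$, hence to $0$. But a nonzero point lies outside some neighborhood $K$ of $0$ with $f(K)=K$, so its orbit never enters $K$.

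Thus $C$ is a circle and $g(C)=C$. The disc bounded by $C$ lies in the convex set $B_r$ and is mapped onto itself. By Brouwer's theorem it contains a fixed point of $g$. Therefore $C$ surrounds $0$.

By triviality, the components form $L$ definable families. By o-minimality, one of these consists of $g$-invariant circles $\Gamma_r$ for all small $r$. Triviality also gives a continuous map
$$\psi:(\mathbb R/\mathbb Z)\times(0,r_0)\to\mathbb R^2\setminus\{0\}$$
such that each $\psi(\cdot,r)$ is a homeomorphism onto $\Gamma_r$.

*Step 3: the circles are disjoint.* The function $r\mapsto\max_{\Gamma_r}H$ is definable, is positive, and tends to $0$. By monotonicity we may assume it is injective, so the circles are distinct.

For $r\ne r'$, consider the boundary of $\Gamma_r\cap\Gamma_{r'}$ relative to $\Gamma_r$. It is $g$-invariant and finite, and its size is bounded independently of $r,r'$. By (∗) it is empty. Hence the intersection is empty or is all of $\Gamma_r$. The latter would force $\Gamma_r=\Gamma_{r'}$. So $\psi$ is injective, and by invariance of domain it is an open embedding.

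*Step 4: the rotation number varies.* The map $g$ preserves the orientation of the plane, hence that of each $\Gamma_r$. So
$$g(\psi(\theta,r))=\psi(G_r(\theta),r),$$
where the lifts $G_r:\mathbb R\to\mathbb R$ are increasing, commute with $\theta\mapsto\theta+1$, and depend continuously on $r$. Let $\tau(r)=\lim_n G_r^n(0)/n$. Since $g$ has no fixed point on $\Gamma_r$, we have $\tau(r)\notin\mathbb Z$.

The map $w=X|X|+iY$ is a homeomorphism $\mathbb R^2\to\mathbb C$. From $|X|\le|w|^{1/2}$ and $|Y|\le|w|$ we get $w\circ f-w=O(|w|^{3/2})$ near $0$. Hence $(w\circ g)/w=1+O(r^{1/4})$ on $\Gamma_r$.

Let $\alpha(\theta)$ be a continuous argument of $w(\psi(\theta,r))$. Since $\Gamma_r$ surrounds $0$, we have $\alpha(\theta+1)=\alpha(\theta)\pm2\pi$. By continuity, $\alpha(G_r\theta)-\alpha(\theta)$ is within $O(r^{1/4})$ of a multiple of $2\pi$ that does not depend on $\theta$. Averaging along an orbit gives $\operatorname{dist}(\tau(r),\mathbb Z)=O(r^{1/4})$. This distance is positive and tends to $0$, so $\tau$ is not constant.

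*Step 5: contradiction.* Choose $r_1,r_2$ and a rational $m/n$, with $n\ge1$, such that $\tau(r_1)<m/n<\tau(r_2)$. Put $u(\theta,r)=G_r^n(\theta)-\theta-m$. The sets
$$\{r\mid u(\cdot,r)\le0\}\qquad\text{and}\qquad\{r\mid u(\cdot,r)\ge0\}$$
are closed in $(0,r_0)$ and contain $r_1$ and $r_2$, respectively. They are disjoint, because $u(\cdot,r)\equiv0$ would give a circle of fixed points of $g^n$. By connectedness, some $r$ lies in neither.

For this $r$ there are $\theta_1<\theta_2<\theta_1+1$ with $u(\theta_1,r)>0>u(\theta_2,r)$. These inequalities persist on a compact interval $J$ around $r$. The set $K=\psi([\theta_1,\theta_2]\times J)$ is compact and is the closure of its interior. But $g^n(K)\subsetneq K$, which contradicts Lem. 4.1(3). ∎

### A.4 Proof of Thm. 4.5

(1) Suppose that $\mathtt{dt}\cdot x$ is infinitesimal throughout $S$. By inductiveness so is $\mathtt{dt}\,(x+\mathtt{dt}\,y)$, and hence so is $\mathtt{dt}^2y$. The set $S'=\sigma_{\mathtt{dt}}(S)$ is tame, with $\mathtt{dt}$ as an extra parameter. For every real $r>0$ it satisfies $f(S')\subseteq S'\subseteq B_r$ and $S'\not\subseteq\{0\}$. By transfer, for every real $r>0$ the standard family defining $S'$ has a member with these properties. This contradicts Prop. 4.4.

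(2) Lem. 4.2 and (1) give a neighborhood $K$ of $0$ with $f(K)=K$, on which $|X|\le\delta$, and which is bounded by a compact analytic curve. It is definable in $\mathbb R_{\rm an}$. Take $S=\sigma_{\mathtt{dt}}^{-1}({}^*K)$.

(3) By transfer it suffices to treat a real $h>0$ and a semialgebraic $S\supseteq B_1$ with $\Phi_h(S)\subseteq S$. If $x$ is bounded on $S$, then so is $x+hy$, and $S$ is bounded. Let $K$ be the closure of the interior of $\sigma_h(S)$. By Lem. 4.1(3), $f(\partial K)=\partial K$. The set $\partial K$ is semialgebraic of dimension one. So $f$ permutes the finitely many curve components of its Zariski closure in $\mathbb C^2$, contrary to Lem. 4.1(2). ∎

### A.5 Proofs of Lem. 4.9–4.11

*Proof of Lem. 4.9.* On formal series, composition with $f$ is the operator $\exp(Y\partial_X)\exp(-X^3\partial_Y)$. The two derivations raise weight by one. They are the Hamiltonian derivations of $Y^2/2$ and $X^4/4$.

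By the Baker–Campbell–Hausdorff formula, the product is the exponential of the Hamiltonian derivation of a single series. This series is $Y^2/2+X^4/4$ plus rational multiples of iterated Poisson brackets of its two terms. A bracket of $j+1$ terms has weight $j+4$. A Hamiltonian derivation annihilates its own Hamiltonian, so we may take $E$ to be four times this series.

The tail $E-E_N$ has weight at least $N+4$, and the operator $P\mapsto P\circ f-P$ raises weight. This gives the second claim. The last claim holds because a monomial of weight at least $2M$ has degree at least $M$. ∎

*Proof of Lem. 4.10.* We have $X^{-4}E(X,X^2Z)=1+2Z^2+O(X)$. Hensel's lemma gives complex conjugate series $\varphi_\pm(X)=\pm iX^2/\sqrt2+O(X^3)$ with $E(X,\varphi_\pm(X))=0$. Since $E(0,Y)=2Y^2+O(Y^3)$,
$$E=\text{unit}\cdot(Y-\varphi_+)(Y-\varphi_-). \tag{3}$$
Put $v_\pm(P)=\operatorname{ord}_XP(X,\varphi_\pm(X))$. These orders are additive on products, and by (3) the dimension in question is $v_+(P)+v_-(P)$.

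Write $f(X,\varphi_\pm(X))=(X',Y')$. Then $X'=X+O(X^2)$ and $Y'=\pm iX^2/\sqrt2+O(X^3)$. Also $E(X',Y')=0$. So (3) forces $Y'=\varphi_\pm(X')$, and therefore $v_\pm(P\circ f)=v_\pm(P)$.

Let $A$ be irreducible of degree $e$. Then $A\circ f$ is irreducible of degree at most $3e$, and it is coprime to $A$ by Lem. 4.1(2). For any integer $b\le v_\pm(A)$, both polynomials lie in the ideal $(Y-\varphi_\pm,X^b)$, which has codimension $b$ in $\mathbb C[[X,Y]]$. Bézout's theorem gives
$$v_\pm(A)\le3e^2. \tag{4}$$
Summing over the irreducible factors of $P$ gives $v_\pm(P)\le3d^2$. ∎

*Proof of Lem. 4.11.* Surjectivity of a rational linear map can be checked over $\mathbb C$. Let $n=\lceil\sqrt{12M}\,\rceil$. The polynomials of degree at most $n$ form a space of dimension $(n+1)(n+2)/2$, so some nonzero member has $v_+\ge n^2/2$.

By additivity, one of its irreducible factors $A$, of degree $e\le n$, has $v_+(A)\ge en/2$. Then (4) gives $e\ge n/6$. Hence $v_+(A)\ge n^2/12\ge M$.

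It follows that $A\in(Y-\varphi_+,X^M)$ and that the conjugate $\bar A$ lies in $(Y-\varphi_-,X^M)$. The same holds after composing with $f$. By (3), the polynomials
$$U=(A\bar A)^2,\qquad V=U\circ f$$
belong to $(E^2,\mathfrak m^M)$. Their degrees are $a\le4n$ and $b\le12n$.

They are coprime. Indeed, a common factor would give $A\circ f=\lambda A$ or $A\circ f=\lambda\bar A$. In the second case $A\circ f^2=|\lambda|^2A$, as $f$ is real. Lem. 4.1(2) excludes both cases.

The homogenizations of $U$ and $V$ therefore cut out a finite scheme $Z\subset\mathbb P^2$. We use the classical fact that $Z$ imposes independent conditions on forms of each degree $\ell\ge a+b-2$. It follows from the Koszul resolution, which embeds $H^1(\mathcal I_Z(\ell))$ in $H^2(\mathcal O_{\mathbb P^2}(\ell-a-b))=0$.

In particular, polynomials of degree at most $16n$ surject onto the local ring $\mathbb C[[X,Y]]/(U,V)$ of $Z$ at the origin. Hence they surject onto its quotient by $(E^2,\mathfrak m^M)$. ∎

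### A.6 Proof of Thm. 4.8: the Lower Bound

Here and in §A.7, write $h=\mathtt{dt}$, $\Phi=\Phi_h$ and $\sigma=\sigma_h$. The constants in $O(\cdot)$ are standard and do not depend on the point or the iteration index. Areas and hyperfinite sums are understood by transfer.

Let $I\subseteq B_R\times{}^*\mathbb R$ be a certificate whose polynomials have degree at most $d$ in $x,y$.

*Step 1: an almost invariant slice.* Put $n=\lceil h^{-k-1}\rceil$ and $S_j=\{p\mid(p,jh)\in I\}$ for $0\le j\le n$. For $j<n$ we have $\Phi(S_j)\subseteq S_{j+1}$. Area preservation gives
$$\sum_{j<n}\operatorname{area}\big(S_{j+1}\setminus\Phi(S_j)\big)=\operatorname{area}(S_n)-\operatorname{area}(S_0)=O(1).$$
For fixed $p$, membership of $(p,t)$ in $I$ can change only at roots of those defining polynomials that do not vanish identically in $t$. The number of these roots has a standard bound independent of $p$. Integrating over $B_R$ gives
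$$\sum_{j<n}\operatorname{area}(S_j\,\triangle\,S_{j+1})=O(1).$$
So some slice $S=S_j$ has $\operatorname{area}(S\,\triangle\,\Phi(S))=O(h^{k+1})$. By the triangle inequality,
$$\operatorname{area}\big(S\,\triangle\,\Phi^{-i}(S)\big)=O(h^k)\qquad(0\le i\le1/h). \tag{5}$$
Lem. 4.2 gives an invariant disc between $B_{1/2}$ and $B_1$, so $B_{1/2}\subseteq S\subseteq B_R$.

*Step 2: an orbit that follows the boundary.* Let $s=Ch^{k/2}$, where the standard constant $C$ is so large that $\pi s^2/2$ exceeds all the areas in (5). Slide a disc of radius $s$ up the positive $y$-axis. At some center $p_0=(0,y_0)$, with $1/3\le y_0=O(1)$, exactly half of its area lies in $S$. By (5), for each $i\le1/h$ the image of this disc under $\Phi^i$ meets both $S$ and its complement.

By Lem. 4.2, all these images lie in some standard $B_{R'}$. On this convex set $\Phi$ is $(1+O(h))$-Lipschitz. So the $i$-th image lies within $O(s)$ of $p_i=(x_i,y_i)=\Phi^i(p_0)$. Consequently one of the nonzero polynomials defining $S$ vanishes within $O(s)$ of $p_i$.

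Rewrite these polynomials in the variables $(X,Y)=\sigma(x,y)$. Scale each one so that its largest coefficient has absolute value $1$. Their gradients are then $O(1)$ near the origin, and $\sigma$ is $h$-Lipschitz. So for each $i$, one of them is $O(hs)$ at $\sigma p_i$.

Since $y_{i+1}-y_i=O(h)$, there is a standard $c\in(0,1)$ such that $y_i\ge1/4$ for $i\le c/h$. In this range $x_{i+1}-x_i\ge h/4$. By the pigeonhole principle there are a single polynomial $P$, a standard $c'>0$, and an internal set $T$ of at least $c'/h$ indices $i\le c/h$ such that
$$P(\sigma p_i)=O(h^{k/2+1})\qquad(i\in T). \tag{6}$$

Put $M=k+1$ and $N=2M$. The number $e=E_N(\sigma p_0)$ is infinitesimal. By Lem. 4.9, each step changes $E_N(\sigma p_i)$ by $O(h^{N+5})$. Hence
$$E_N(\sigma p_i)-e=O(h^{N+4})\qquad(i\in T). \tag{7}$$

*Step 3: elimination of $Y$.* Let $\mathbb F$ be the ring of limited hyperreals. It is a local ring with residue field $\mathbb R$. The standard part $P_0$ of $P$ is a nonzero real polynomial of degree at most $d$. The $\mathbb F$-module
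$$W=\mathbb F[X,Y]/(P,\ E_N-e,\ \mathfrak m^M)$$
is finitely generated. Its reduction is $\mathbb R[[X,Y]]/(P_0,E,\mathfrak m^M)$, which has dimension $\mu\le6d^2$ by Lem. 4.10.

By Nakayama's lemma, $W$ has $\mu$ generators. Apply the Cayley–Hamilton theorem to multiplication by $X$. This gives a monic $\chi\in\mathbb F[X]$ of degree $\mu$ in the ideal $(P,E_N-e,\mathfrak m^M)$. Evaluating at $\sigma p_i$ and using (6) and (7), we get
$$\chi(hx_i)=O(h^{k/2+1})\qquad(i\in T). \tag{8}$$

The numbers $hx_i$, for $i\in T$, are at least $h^2/4$ apart. So at most $8\varepsilon/h+1$ of them lie within $\varepsilon h$ of any one root of $\chi$ in ${}^*\mathbb C$. Choose a standard $\varepsilon>0$ with $8\varepsilon\mu<c'$. Then for some $i\in T$, the number $hx_i$ is at distance at least $\varepsilon h$ from every root, and $|\chi(hx_i)|\ge(\varepsilon h)^\mu$.

As $h$ is infinitesimal, (8) now forces $k/2+1\le\mu\le6d^2$. ∎

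### A.7 Proof of Thm. 4.8: the Upper Bound

Put $M=2k+6$ and $N=2M$. Let $\Lambda$ be the local ring of rational functions of $h$ over $\mathbb Q$ that have no pole at $0$. Its elements are limited hyperreals. Put $F=E_N-\tfrac32h^4$.

The $\Lambda$-module $\Lambda[X,Y]/(F^2,\mathfrak m^M)$ is finitely generated. Modulo $h$ it becomes $\mathbb Q[[X,Y]]/(E^2,\mathfrak m^M)$. By Lem. 4.11 and Nakayama's lemma, it is generated by the monomials of degree at most
$$d=16\big\lceil\sqrt{12M}\,\big\rceil=16\big\lceil\sqrt{24(k+3)}\,\big\rceil.$$
So there is $P\in\Lambda[X,Y]$ of degree at most $d$ with $P-F\in(F^2,\mathfrak m^M)$.

Define $u=h^{-4}F\circ\sigma$ and $q=h^{-4}P\circ\sigma$. On $B_3$ we have
$$u=H-\tfrac32+O(h),\qquad u\circ\Phi-u=O(h^{N+1}),\qquad q=u+O(h^4u^2)+O(h^{2k+2}). \tag{9}$$
In particular, $|q-u|\le|u|/2+O(h^{2k+2})$.

*Claim.* Let $p\in B_3$ and $0\le\lambda=O(h^k)$. If one of $u(p),q(p)$ is at most $\lambda$, then the other is at most $\lambda+O(h^{2k+2})$.

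If $u(p)\le0$, then $q(p)\le O(h^{2k+2})$ and the claim holds. If $u(p)>0$, either hypothesis gives $u(p)=O(h^k)$. Then $q(p)-u(p)=O(h^{2k+2})$ by (9), and the claim holds again.

We show that
$$I=\{(p,t)\mid H(p)\le2,\ \ 0\le t,\ \ t\le h^{-k}+h,\ \ q(p)\le t\,h^{2k}\}$$
is a certificate. By (9), $q<0$ on $B_1$, so $B_1\times\{0\}\subseteq I$.

Let $(p,t)\in I$ with $t<h^{-k}$. Then $\Phi(p)\in B_3$ and $0\le th^{2k}\le h^k$. The claim and (9) give
$$u(\Phi(p))\le th^{2k}+O(h^{2k+2}).$$
The right side is infinitesimal, so $H(\Phi(p))\le2$ by (9). A second use of the claim gives
$$q(\Phi(p))\le th^{2k}+O(h^{2k+2})\le(t+h)h^{2k}.$$
Finally, $0\le t+h\le h^{-k}+h$. Thus $(\Phi(p),t+h)\in I$, and $I$ is a certificate of degree at most $d$ with coefficients in $\mathbb Q(\mathtt{dt})$. ∎
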